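# On the Cost of Discrete Sampling in Volatility Estimation of Jump-Diffusion Models with Unspecified Bounded Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the total conditional variance $M^2(x)$, diffusive plus jump, of a scalar time-homogeneous Markov jump-diffusion sampled at a small step $\Delta$. Near $x$, the drift and $M^2$ are $\beta$-Hölder with $\beta\ge2$, and jump sizes are bounded. The jump activity is unrestricted, and the diffusion coefficient and jump kernel need only be measurable. On the event that the local time near $x$ is of order $\ell$, the minimax rate is $\ell^{-\beta/(2\beta+1)}+\rho$. Without further assumptions, $\rho=\Delta$. For stationary strongly mixing processes whose stationary law is not concentrated, $\rho=\Delta^{2\beta/(\beta+2)}$. If the diffusion coefficient is bounded away from zero, $\rho=\Delta^{\beta/2}$ up to a logarithmic factor. The first and third upper bounds need neither stationarity nor recurrence. All three are attained by explicit estimators that smooth over states and time lags. The lower bounds for $\rho$ come from pairs of models whose samples have exactly the same law.

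## 1 Introduction

Hedging and risk measurement use the conditional variance of a price or an interest rate, and much of that variance can come from jumps (Johannes [13]). We consider the Markov model

$$
dX_t=\mu(X_{t-})dt+\sigma(X_{t-})dW_t+\int z\,\{N(dt,dz)-\nu(X_{t-},dz)dt\},\tag{1.1}
$$

where $W$ is a Brownian motion and $N$ is the jump measure of $X$. The observations are $X_0,X_\Delta,\dots,X_{n\Delta}$, with $T=n\Delta$. The target is the total volatility

$$
M^2(x)=\sigma^2(x)+\int z^2\nu(x,dz).
$$

Bandi and Nguyen [2] estimated $M^2$ by kernel smoothing for recurrent processes with finitely active jumps. Song [20] applied the double smoothing of Bandi and Phillips [3] to the same model. With local time $\ell$ and bandwidth $\ell^{-1/5}$, his sampling condition reads $\Delta\log(1/\Delta)=o(\ell^{-12/5})$. Park and Wang [16] developed the limit theory of local constant and local linear estimators under recurrence. For ergodic Lévy-driven equations, Schmisser [19] bounded the squared risk by $T^{-2\beta/(2\beta+1)}+\Delta$.

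These estimators replace an infinitesimal moment by a one-step moment, and so generally have a bias of order $\Delta$. The higher-order differences of Stanton [21] reduce the bias. However, they rely on powers of the generator, hence on smoothness of $\sigma$ and $\nu$ separately, and they inflate the variance (Fan and Zhang [6]). Spectral methods [4, 7] avoid the bias for continuous diffusions.

One reason to target $M^2$ is to avoid modelling its decomposition. Indeed, the rate at which the diffusive part can be separated degenerates as the jump activity index approaches two (Jacod and Reiß [11]). We therefore ask how much accuracy discrete sampling costs when only $\mu$ and $M^2$ are smooth. For bounded jump sizes there are three answers.

| Additional information | Cost of sampling | The continuous-record rate needs |
|---|---|---|
| None | $\Delta$ | $\Delta\lesssim\ell^{-\beta/(2\beta+1)}$ |
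| Stationarity and mixing | $\Delta^{2\beta/(\beta+2)}$ | $\Delta\lesssim\ell^{-(\beta+2)/(4\beta+2)}$ |
| $\sigma$ bounded below | $\Delta^{\beta/2}$, up to a logarithm | $\Delta\lesssim\ell^{-2/(2\beta+1)}$ |

The first two conditions are also sufficient. The third is sufficient with $\Delta\log(1/\Delta)$ in place of $\Delta$. Thus smoothness of $M^2$ alone never removes the classical bias, and mixing never reduces it below $\Delta^2$. A Brownian component allows an arbitrarily high order, however rough the jump kernel is.

Moment conditions derived from the generator go back to Hansen and Scheinkman [10], and multistep quadrature has been used to learn deterministic dynamics [14]. We apply quadrature after a waiting time. This works because a Brownian component makes the transition semigroup analytic in time (Lemma 2). For continuous diffusions, such regularity can be deduced from Krylov–Safonov estimates [15]. We give a short local-time proof that allows unrestricted small jumps. Our lower bounds develop the aliasing phenomenon of Phillips [17] and Hansen and Sargent [9] under the constraint that $\mu$ and $M^2$ stay smooth.

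Section 2 gives the assumptions, estimators and results. Section 3 contains the proofs.

## 2 Technical assumptions and large sample properties

The generator of (1.1) is

$$
Au(y)=\mu(y)u'(y)+\tfrac12\sigma^2(y)u''(y)+\int\{u(y+z)-u(y)-zu'(y)\}\nu(y,dz).
$$

Fix $x\in\mathbb R$, $\beta\ge2$ and $H\ge1$. Put $p=\lceil\beta\rceil-1$ and $R=4\beta+3$. The $\beta$-Hölder norm is the sum of the supremum norms of the derivatives of orders $0,\dots,p$ and the $(\beta-p)$-Hölder constant of the last one.

For $j=1,2,3$ define

$$
\rho_1=\Delta,\qquad \rho_2=\Delta^{2\beta/(\beta+2)},\qquad \rho_3=\{\Delta\log(1/\Delta)\}^{\beta/2},
$$

$$
r_j=\ell^{-\beta/(2\beta+1)}+\rho_j,\qquad \varepsilon_j=10\,r_j^{1/\beta}.
$$

Let $O_T(B)=\int_0^T1_B(X_t)dt$. We measure the available information by the event

$$
\Omega_j=\{\ell\varepsilon_j\le O_T(B)\le H\ell\varepsilon_j\ \text{ for every interval }B\subset[x-R,x+R]\text{ of length }\varepsilon_j\}.
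$$

It occurs whenever the chronological local time lies between $\ell$ and $H\ell$ on $[x-R,x+R]$. We use averages because a local time need not exist when $\sigma=0$. Restricting the risk to such an event is customary without ergodicity; see [4].

**Assumption 1.** $X$ is a nonexplosive, time-homogeneous strong Markov solution of (1.1) with Borel coefficients. On $[x-3R,x+3R]$, the functions $\mu$ and $M^2$ have $\beta$-Hölder norm at most $H$, and $\nu(y,\cdot)$ is carried by $[-1,1]$.

**Remark 2.1.** The jumps may have infinite variation. Neither $\sigma$ nor $\nu$ need be continuous in the state. The initial law and the coefficients outside the interval are unrestricted, so $X$ may be positive recurrent, null recurrent or transient. Any other bound on jump sizes reduces to this one by scaling.

**Assumption 2.** $X$ is stationary, and its strong mixing coefficients satisfy $\int_0^\infty\alpha(t)dt\le H$. Its stationary law satisfies $\pi(B)\le H\varepsilon_2$ for every interval $B\subset[x-R,x+R]$ of length $\varepsilon_2$. Moreover $T\le H\ell$.

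**Assumption 3.** $\sigma^2\ge1/H$ on $[x-3R,x+3R]$.

*Case 1* means Assumption 1 alone. *Case 2* means Assumptions 1 and 2, and *Case 3* means Assumptions 1 and 3. We drop the index from $\rho,r,\varepsilon,\Omega$ when the case is understood.

**Smoothing over lags.** Let $e_k(z)=(1+z+\dots+z^{k-1})/k$. Define weights by $a(z)=\sum a_jz^j$ and $b(z)=\sum b_jz^j$ as follows.

- In Case 1, $J=1$ and $a=b=1$.
- In Case 2, $J=\lceil\varepsilon^2/\Delta\rceil$, $a=e_J$ and $b(z)=a(z)(1+z)/2$.
- In Case 3, $k=\lceil\beta\log(1/\Delta)\rceil$ and $J=(q+5)k$ for an integer constant $q$, and

$$
a(z)=z^{qk}e_k(z)e_4(z)^k,\qquad b(z)=a(z)\sum_{i=0}^{k-1}(z-1)^i\int_0^1\binom si ds.
$$

These are the Euler, trapezoidal and Gregory rules, the last two averaged over lags.

**Smoothing over states.** Let $h=C_*\varepsilon$ and $K(u)=(1-u^2)_+^3$. Take knots $x_l=x+lh$ with $|lh|\le R-2$. For responses $(y_i)_{0\le i\le n-J}$, let $P_l$ be the polynomial of degree at most $p$ minimizing

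$$
\sum_iK\Big(\frac{X_{i\Delta}-x_l}{h}\Big)\{y_i-P_l(X_{i\Delta})\}^2.
$$

Set $\mathcal S[y_i]=\sum_l(1-|\cdot-x_l|/h)_+P_l$.

**The estimator.** Let $f(y)=\chi(y-x)(y-x)^2$, where $\chi$ is smooth, equals one on $[-2R-1,2R+1]$ and is supported in $(-3R,3R)$. Put

$$
Y_i=\frac1\Delta\sum_ja_j\{f(X_{(i+j+1)\Delta})-f(X_{(i+j)\Delta})\}.
$$

Define $\hat M_n^2(x)=\hat g(x)$, where $\hat g$ solves the finite-dimensional linear equation

$$
\hat g=\mathcal S\Big[Y_i-\sum_jb_j\{\hat g(X_{(i+j)\Delta})-\hat g(X_{i\Delta})\}\Big].\tag{2.1}
$$

Set $\hat M_n^2(x)=0$ if one of the linear problems is singular. In Case 1, (2.1) is ordinary local polynomial regression.

**Theorem 2.2.** There are constants $q,C_*,C,c>0$, depending only on $\beta$ and $H$, such that in each of the three cases, for $\ell\ge C$, $\Delta\le c$ and $\Gamma\ge1$,

$$
P\big(|\hat M_n^2(x)-M^2(x)|>\Gamma r,\ \Omega\big)\le C(\Gamma^{-2}+\ell^{-4/5}).
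$$

For the converse, put $\underline\rho_1=\rho_1$, $\underline\rho_2=\rho_2$ and $\underline\rho_3=\Delta^{\beta/2}$.

**Theorem 2.3.** There are constants $H_0,C_0,C,c>0$, depending only on $\beta$, with the following property. Let $H\ge H_0$, $\ell\ge C$, $\Delta\le c$ and $C_0\ell\le T\le2C_0\ell$. Then, for $j=1,2,3$:

(i) Case $j$ contains two positive Harris recurrent models with the same drift, for which $(X_{i\Delta})_{i\ge0}$ has the same law and the values of $M^2(x)$ differ by at least $c\underline\rho_j$.

(ii) Every estimator $\tilde M$ satisfies

$$
\sup_{\text{Case }j}P\Big(|\tilde M-M^2(x)|\ge c\{\ell^{-\beta/(2\beta+1)}+\underline\rho_j\},\ \Omega_j\Big)\ge\frac14.
$$

Without the term $\underline\rho_j$, this also holds for estimators that use the continuous record.

**Corollary 1 (stationary case).** Let $X$ be stationary, with integrable strong mixing coefficients and a stationary density bounded above and away from zero on $[x-R,x+R]$. Under Assumption 1, with $\ell$ a suitable multiple of $T$, the estimator of Case 2 satisfies

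$$
\hat M_n^2(x)-M^2(x)=O_P\big(T^{-\beta/(2\beta+1)}+\Delta^{2\beta/(\beta+2)}\big)
$$

as $T\to\infty$ and $\Delta\to0$. If Assumption 3 also holds, the estimator of Case 3 satisfies the same bound with last term $\{\Delta\log(1/\Delta)\}^{\beta/2}$.

**Remark 2.4.** At $\beta=2$, the smoothness used in [20], all three lower bounds equal $\ell^{-2/5}+\Delta$, and local linear smoothing attains this rate. The cases separate for every $\beta>2$. Replacing $(y-x)^2$ by $y-x$ in $f$ gives the upper bounds for $\mu(x)$, with the same proof.

**Remark 2.5.** The logarithmic gap in Case 3 remains open for $\beta>2$. The models in Theorem 2.3(i) have finite jump intensity, but of order $1/\Delta$, so they say nothing about classes with a fixed bound on the intensity. The estimators use $\beta,H,\ell$ as tuning inputs. Unlike [2, 16, 20], we do not treat unbounded jump sizes or limit distributions.

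## 3 Detailed Proof

Translate so that $x=0$. Constants $C,c$ depend only on $\beta$ and $H$, and we take $\ell$ large and $\Delta$ small. Let $\tau$ be the exit time from $U=(-2R,2R)$. Put

$$
g(y)=\chi(y)\{M^2(y)+2y\mu(y)\},\qquad t_*=J\Delta,\qquad m=\ell h/\Delta,\qquad I_l=[x_l-h,x_l+h].
$$

Then $g$ is $\beta$-Hölder, $Af=g$ on $U$, and $g(0)=M^2(0)$. In all cases $\varepsilon^2\ge\Delta$, $a_j\ge0$, and

$$
\sum a_j=\sum b_j=1,\qquad \sum|b_j|\le2,\qquad \sum_{j\in\mathbb Z}|a_j-a_{j-1}|\le C/J,\qquad t_*\le C\varepsilon^2.\tag{3.1}
$$

For the bound on $b$ in Case 3, note that $|\binom si|\le1$ and that the coefficients of $(z-1)e_4(z)$ have absolute sum $1/2$. We take $C_*$ so large that $t_*/h^2$ is small. The constants in Lemmas 1–5 do not depend on $C_*$.

### 3.1 Some Technical Lemmas with Proofs

**Lemma 1.** Let $y\in U$, $0<t\le1$ and $Z_t=\sup_{s\le t\wedge\tau}|X_s-y|$. Under Assumption 1,

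$$
E_yZ_t^2\le Ct,\qquad P_y(Z_t\ge v)\le Ct^v\quad(v>0).\tag{3.2}
$$

In particular $P_y(\tau\le t)\le Ct^R$ for $|y|\le R$. If Assumption 3 also holds, then for Borel sets $B$,

$$
E_y\int_0^{t\wedge\tau}1_B(X_s)ds\le C\sqrt t\,|B|.\tag{3.3}
$$

**Proof.** The first bound is Doob's inequality. For $|z|\le1$ we have $e^{\theta z}-1-\theta z\le z^2e^{|\theta|}$. Hence $\exp\{\theta(X_{s\wedge\tau}-y)-2He^{|\theta|}s\}$ is a supermartingale. Taking $\theta=\pm\log(1/t)$ gives the second bound.

Let $L^a$ be the semimartingale local time. The Meyer–Tanaka formula gives $E_yL^a_{t\wedge\tau}\le E_yZ_t+Ht\le C\sqrt t$. The occupation formula gives $\int_0^{t\wedge\tau}(1_B\sigma^2)(X_s)ds=\int_BL^a_{t\wedge\tau}da$; see [18, Ch. IV]. These imply (3.3). ∎

**Lemma 2.** Under Assumptions 1 and 3, let $Q_tu(y)=E_y[u(X_t);t<\tau]$. For bounded continuous $u$, $y\in U$, $0<t\le1$ and $k\ge1$,

$$
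|\partial_t^kQ_tu(y)|\le C(C_1k/t)^k\|u\|_\infty,
$$

where $C_1$ does not depend on $k$.

**Proof.** Let $G_z=\int_0^\infty e^{-zt}Q_tdt$ act on bounded complex Borel functions on $U$. We claim that, for some $c_0\in(0,1)$,

$$
\|G_{s+i\theta}\|\le(c_0|\theta|)^{-1}\qquad\text{if }1\le s\le c_0|\theta|.\tag{3.4}
$$

The idea is that otherwise the position of $X$ would tell the time, and a recurrent Brownian path has too little room for that.

Suppose (3.4) fails. Then there is $v=G_{s+i\theta}\phi$ with $\|v\|_\infty=1$ and $\|\phi\|_\infty\le c_0|\theta|$. Put $t_0=1/|\theta|$. The identity $v=e^{-zt}Q_tv+\int_0^te^{-zt'}Q_{t'}\phi\,dt'$, with $z=s+i\theta$, gives

$$
\|v-e^{-i\theta t}Q_tv\|_\infty\le2c_0\qquad(t\le t_0).
$$

After multiplying by a constant of modulus one, choose $y$ with $v(y)\ge1-c_0$. Since $|1-\zeta|^2\le2(1-\operatorname{Re}\zeta)$ for $|\zeta|\le1$,

$$
E_y|v(X_t)1_{\{t<\tau\}}-e^{i\theta t}|^2\le6c_0\qquad(t\le t_0).\tag{3.5}
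$$

By (3.2), choose $C_2$ with $P_y(Z_{t_0}>C_2\sqrt{t_0})\le1/4$. For an integer $N$ and $0\le j<N$, set $t_j=jt_0/N$ and

$$
B_j=\{y'\in U:\ |y'-y|\le C_2\sqrt{t_0},\ |v(y')-e^{i\theta t_j}|<0.45/N\}.
$$

These sets are disjoint. Take $c_0=1/(600N^2)$. For $t\in[t_j,t_j+t_0/(4N)]$, (3.5) and Chebyshev's inequality give $P_y(X_t\in B_j,t<\tau)\ge1/2$. The Markov property at $t_j$ and (3.3) now yield

$$
\frac{t_0}{8N}\le C\sqrt{t_0/N}\,|B_j|.
$$

Summing over $j$ gives $c\sqrt{Nt_0}\le2C_2\sqrt{t_0}$. This is false for a large fixed $N$, which proves (3.4).

Together with $\|G_z\|\le1/\operatorname{Re}z$, we obtain $\|G_z\|\le C/|z|$ for $\operatorname{Re}z\ge1$. The series $G_{z'}=\sum_{i\ge0}(z-z')^iG_z^{i+1}$ extends $G$ to a sector $|\arg(z-1)|<\pi/2+c$, with bound $C/|z-1|$.

Laplace inversion along a contour in this sector [1, Theorem 2.6.1] shows that $G_zu(y)$ is the transform of a function analytic in $|\arg t|<c/2$ and bounded there by $Ce^{\operatorname{Re}t}\|u\|_\infty$. By uniqueness of Laplace transforms and right-continuity, this function equals $Q_tu(y)$ for $t>0$. Cauchy's estimate finishes the proof. ∎

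Write $\phi_{l,s}(y)=K((y-x_l)/h)((y-x_l)/h)^s$. Let $\Omega'$ be the event that, for every $l$, the interval $I_l$ contains at most $C_3m$ design points and

$$
\Big(m^{-1}\sum_i\phi_{l,s+s'}(X_{i\Delta})\Big)_{0\le s,s'\le p}\ge c_3I.
$$

**Lemma 3.** For suitable $C_3,c_3>0$, we have $P(\Omega\setminus\Omega')\le C/\ell$.

**Proof.** On $\Omega$, every interval $B\subset[-R,R]$ with $|B|\ge\varepsilon$ satisfies $\ell|B|/2\le O_T(B)\le2H\ell|B|$.

After an observation in $I_l$, the process stays within distance $h$ for one step with conditional probability at least $3/4$. Each such success contributes $\Delta$ to the occupation of $[x_l-2h,x_l+2h]$. Azuma's inequality for the first $\lceil C_3m\rceil$ trials gives the upper count bound on $\Omega$, except with probability $e^{-cm}$.

Next split $[x_l-h/2,x_l+h/2]$ into $2p+1$ equal pieces and keep $p+1$ alternate ones. On $\Omega$, the closed middle third of each piece is visited during at least $cm$ sampling intervals. After the first visit in such a sampling interval, the next observation lies in the piece with conditional probability at least $3/4$. Thus each piece contains $c'm$ observations, except with probability $e^{-cm}$. Discarding the last $J\le mh/\ell$ observations does not affect this. Lagrange interpolation at one point from each piece gives the matrix bound.

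There are at most $C/h$ knots and $m\ge\ell/h$, so a union bound completes the proof. ∎

**Lemma 4.** Let $|\phi|\le1_{I_l}$. Suppose that $\eta_i$ is $\mathcal F_{(i+J)\Delta}$-measurable and $E(\eta_i^2\mid\mathcal F_{i\Delta})\le v$ on $\{X_{i\Delta}\in I_l\}$. Then

$$
E\Big[1_{\Omega'}\Big|\frac1m\sum_i\phi(X_{i\Delta})\{\eta_i-E(\eta_i\mid\mathcal F_{i\Delta})\}\Big|^2\Big]\le\frac{Ct_*v}{\ell h}.
$$

**Proof.** Keep only the first $\lfloor C_3m\rfloor$ visits to $I_l$. This selection is adapted and changes nothing on $\Omega'$. Terms at least $J$ indices apart are orthogonal. The second moment is therefore at most $2JC_3v/m$. ∎

For $y\in\mathbb R$ put $\bar y=|y|\wedge R$. On bounded Lipschitz functions define

$$
\omega(y)=(1+\bar y/h)h^{-\bar y/4},\qquad \|u\|_*=\operatorname*{ess\,sup}_y\frac{|u(y)|+h|u'(y)|}{\omega(y)}.
$$

Note that $\omega(y+z)\le\omega(y)\omega(z)$. On $\Omega'$, the normal equations give

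$$
\|\mathcal S[y_i]\|_*\le C\max_{l,\,s\le p}\frac{|m^{-1}\sum_i\phi_{l,s}(X_{i\Delta})y_i|}{\omega(x_l)}.\tag{3.6}
$$

Let $\mathcal Ku=\mathcal S\big[\sum_jb_j\{u(X_{(i+j)\Delta})-u(X_{i\Delta})\}\big]$.

**Lemma 5.** If $C_*$ is large enough, then $P(\Omega',\ \|\mathcal K\|_*>1/2)\le C/(\ell h)$.

**Proof.** Treating $|z|\le h$ and $|z|>h$ separately gives

$$
|u(y+z)-u(y)|\le\|u\|_*\omega(y)D(z),\qquad D(z)=4(\bar z/h)h^{-\bar z/4}.
$$

Let $|y|\le R$, $t\le t_*$ and $Z=|X_t-y|\wedge R$. For $0\le\theta\le1/2$, (3.2) and $t\le h^2$ imply

$$
E_yZ^2h^{-\theta Z}\le Cth^{-2\theta}+C\sum_{2\le v\le R}h^{-(v+1)/2}t^v\le Cth^{-2\theta}.
$$

Consequently $E_yD(X_t-y)^2\le Cth^{-3}$. Splitting at $Z=h^{1/4}$ also gives

$$
E_yD(X_t-y)\le C\sqrt t/h+Cth^{-7/4}\le C\sqrt t/h.
$$

Put $\eta_i=\sum_j|b_j|D(X_{(i+j)\Delta}-X_{i\Delta})$. By (3.6),

$$
\|\mathcal K\|_*\le C\max_l\frac1m\sum_i1_{I_l}(X_{i\Delta})\eta_i.
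$$

The conditional means contribute at most $C\sqrt{t_*}/h$, which is below $1/4$ for large $C_*$. By Lemma 4, each centered average has second moment at most $Ct_*^2/(\ell h^4)\le C/\ell$ on $\Omega'$. Apply Chebyshev's inequality and sum over the knots. ∎

We now fix an integer $q\ge eC_1$, and then $C_*$. Define $\xi_i=Y_i-\sum_jb_jg(X_{(i+j)\Delta})$.

**Lemma 6.** In each case, for every $\phi=\phi_{l,s}$ with $s\le p$,

$$
E\Big[1_{\Omega'}\Big|\frac1m\sum_i\phi(X_{i\Delta})\xi_i\Big|^2\Big]\le Cr^2.
$$

**Proof.** Note that $h^\beta+(\ell h)^{-1/2}\le Cr$. Start the process at $|y|\le R$. Summation by parts and (3.1) give $|Y_0|\le C/t_*$, also when the path is stopped at $\tau$.

The martingale $f(X_{t\wedge\tau})-\int_0^{t\wedge\tau}g(X_s)ds$ has predictable variation of bounded rate. Since $\sum a_j^2\le C/J$, Lemma 1 yields

$$
E_y\xi_0^2\le C/t_*,\qquad E_y\xi_0=\mathcal Q(y)+O(t_*^{R-1}),
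$$

where

$$
\mathcal Q(y)=\frac1\Delta\sum_ja_j\int_{j\Delta}^{(j+1)\Delta}v(t)dt-\sum_jb_jv(j\Delta).
$$

Here $v(t)$ may be either $Q_tg(y)$ or $E_yg(X_{t\wedge\tau})$, because they differ by $O(t_*^R)$. Lemma 4 controls the centered part of $\xi_i$. It remains to bound the contribution of $\mathcal Q$.

In Cases 1 and 2 we may mollify $g$ inside $\mathcal Q$, at a cost $O(h^\beta)$. So we may assume that $g\in C^2$ and that $\gamma=1_UAg$ is bounded by $C$.

*Case 1.* Dynkin's formula gives $|\mathcal Q|\le C\Delta\le Cr$.

*Case 3.* Interpolate $v(t)=Q_tg(y)$ at $j\Delta,\dots,(j+k-1)\Delta$, and integrate the Newton polynomial over $[j\Delta,(j+1)\Delta]$. Averaging with weights $a_j$ gives exactly $\Delta\sum b_jv(j\Delta)$. Only $j\ge qk$ occur. The interpolation remainder and Lemma 2 therefore give

$$
|\mathcal Q|\le\Delta^k\sup_{qk\Delta\le t\le t_*}|v^{(k)}(t)|\le C(C_1/q)^k\le C\Delta^\beta\le Cr.
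$$

*Case 2.* Let $\varsigma$ be $\Delta$-periodic with $\varsigma(t)=\Delta/2-t$ on $[0,\Delta)$. The trapezoidal remainder formula gives $\mathcal Q=\mathcal Q_0+O(h^\beta)$, where

$$
\mathcal Q_0(y)=\frac1{t_*}\int_0^{t_*}\varsigma(t)E_y\gamma(X_t)dt,\qquad |\mathcal Q_0|\le C\Delta.
$$

By the covariance inequality for strong mixing, $m^{-1}\sum_i(\phi\mathcal Q_0)(X_{i\Delta})$ has variance at most $CT/m^2\le C/(\ell h)$. Its mean is at most $Ch^{-1}|\pi(\phi\mathcal Q_0)|$ in absolute value.

Stationarity moves the oscillating weight from the rough function $\gamma$ to the smooth function $\phi$:

$$
\pi(\phi\mathcal Q_0)=E[\gamma(X_{t_*})\Xi],\qquad \Xi=\frac1{t_*}\int_0^{t_*}\varsigma(t_*-t)\phi(X_t)dt.
$$

Let $S$ be the entrance time of $I_l$. Then $\Xi=0$ unless $S\le t_*$. By Lemma 1 and the strong Markov property,

$$
P(S\le t_*)\le2\pi([x_l-2h,x_l+2h])\le Ch.
$$

The primitive $F(t)=\int_0^t\varsigma(t_*-t')dt'$ satisfies $|F|\le\Delta^2$ and $F(t_*)=0$. On $\{S\le t_*\}$, integration by parts gives

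$$
-t_*\Xi=F(S)\phi(X_S)+\int_{(S,t_*]}F(t)\,d\phi(X_t).
$$

Until the next exit from $U$, the drift and the variance rate of $\phi(X)$ are both $O(h^{-2})$. Hence $E(|\Xi|\mid\mathcal F_S)\le C(\Delta^2/t_*+t_*^R)$. The mean in question is thus at most $C(\Delta^2/\varepsilon^2+h^\beta)$. This is $O(r)$ because $\varepsilon\ge\Delta^{2/(\beta+2)}$. ∎

### 3.2 The proof of Theorem 2.2 and Corollary 1

Work on $\Omega'\cap\{\|\mathcal K\|_*\le1/2\}$. Equation (2.1) reads $(I+\mathcal K)\hat g=\mathcal S[Y_i]$, and so has a unique solution. Since $\sum b_j=1$,

$$
(I+\mathcal K)(\hat g-g)=\mathcal S[\xi_i]+\{\mathcal S[g(X_{i\Delta})]-g\}.
$$

Let $u$ be the term in braces. Polynomial reproduction and Taylor's formula give $|u|+h|u'|\le Ch^\beta$ on $[-R+3,R-3]$. Elsewhere $|u|+h|u'|\le C$, while $\omega\ge h^{-(R-3)/4}=h^{-\beta}$. Therefore $\|u\|_*\le Ch^\beta$.

Since $\omega(x_l)\ge1+|l|$, (3.6) and Lemma 6 give

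$$
E\big[1_{\Omega'}\|\mathcal S[\xi_i]\|_*^2\big]\le Cr^2\sum_l(1+|l|)^{-2}\le Cr^2.
$$

Now $|\hat g(0)-g(0)|\le2\|\mathcal S[\xi_i]\|_*+Cr$. The theorem follows from Chebyshev's inequality, Lemmas 3 and 5, and $\ell h\ge\ell^{4/5}$.

For the corollary, divide $[-R,R]$ into cells of length about $\varepsilon/3$. For each cell $B$, the ratio $O_T(B)/T$ has mean of order $\varepsilon$ and variance $O(1/T)$. With $\ell$ a small multiple of $T$ and $H$ large, we get $P(\Omega^c)\le C/(T\varepsilon^3)\to0$. ∎

### 3.3 The proof of Theorem 2.3

Constants in this subsection depend only on $\beta$. Fix $w=1/400$. All models will have the same smooth, odd, nonincreasing drift $\mu$, which vanishes on $[-3w,3w]$ and equals $-\mu_0$ on $[4w,\infty)$.

Their generators will be bounded jump perturbations of possibly degenerate diffusion operators whose coefficients are smooth with bounded derivatives. They therefore generate Feller semigroups $P_t$ with core $C_c^\infty$ [5, Theorems 8.2.5 and 1.7.1].

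Call such a model *$d$-standard* if:

- its jumps have size at most one, and $M^2\le\bar M$;
- jumps larger than $d$ have total rate at most $2\kappa$;
- the Brownian part and the jumps of size at most $d$ together contribute at least $10^{-6}$ to $M^2$.

**Lemma 7.** Given $\bar M$, one can choose $\mu_0$, and then $\kappa\in(0,1]$, $C_0$ and $H_0$, so that the following holds in the setting of Theorem 2.3. Consider a $d$-standard model with $d\le\varepsilon/5$, started at zero or from a stationary law.

(a) $P(\Omega)\ge0.95$. Every stationary law satisfies $\pi(B)\le C|B|$ for intervals with $|B|\ge d$.

(b) Suppose also that, from every $|y|\le1/20$, jumps land in $[-1/2,1/2]$ with rate density at least $\kappa/4$. Then $P_t(y,\cdot)$ converges in total variation to a stationary law, and the stationary process satisfies Assumption 2 when $\varepsilon=\varepsilon_2$.

**Proof.** For $V(y)=\cosh(y/w)$ we have $AV\le\mu V'+C'V$, with $C'$ depending only on $\bar M$. For large $\mu_0$ this gives $AV\le-C'(V-\cosh5)$. Hence

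$$
E_yV(X_t)\le e^{-C't}V(y)+\cosh5.\tag{3.7}
$$

(a) Put $\bar\pi=O_T/T$. By (3.7), $\bar\pi([-1,1])\ge1/2$ with probability at least $0.99$. Itô's formula and (3.7) give, for smooth $\phi$,

$$
E|\bar\pi(A\phi)|^2\le C\|\phi'\|_\infty^2/T.\tag{3.8}
$$

Take a convex Lipschitz $\phi$ equal to $e^{sy}$ for $y\le R+1$. For a large constant $s$ and $d\le1/s$, we have $A\phi\ge e^{sy}$ on $(-\infty,R]$ and $A\phi\ge-C$ elsewhere. Apply (3.8) to $\phi$ and to its reflection. With probability at least $0.98$, both $\bar\pi((R,\infty))$ and $\bar\pi((-\infty,-R))$ exceed a constant $c_1>0$ that does not depend on $\kappa$.

Cover $[-R,R]$ by cells $B$ of length $\varepsilon/5$, and let $B^+$ denote the $d$-neighbourhood. Suppose $B\subset[-3w,R]$. Choose a convex $\phi$ whose derivative increases from zero to one within $B$, with $\phi''\le2/|B|$. Then

$$
A\phi\le-\mu_01_{(R,\infty)}+C|B|^{-1}1_{B^+}+2\kappa.
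$$

Take $\kappa\le\mu_0c_1/4$. By (3.8), $\bar\pi(B^+)\ge c|B|$ outside a further event of probability $C/T$. Cells in $[-R,3w]$ are treated by reflection.

For the upper bound, choose a convex $\phi$ with $|\phi'|\le1$ and $\phi''\ge c/|B|$ on $B^+$. Then $A\phi\ge-\mu_0+c|B|^{-1}1_B$. Thus $\bar\pi(B)\le C|B|$, except with probability $C/T$. Integrating the same inequality against $\pi$ gives the bound on $\pi(B)$.

An interval of length $\varepsilon$ contains some $B^+$ and meets at most seven cells. Since $T\varepsilon$ is large, (a) follows for suitable $C_0$ and $H_0$.

(b) Choose $t_1$ with $e^{-C't_1}\le1/5$. If $V(y)\le5\cosh5$, then (3.7) gives $P_y(|X_{t_1}|\le10w)\ge1/2$. Generate the uniform component of the jumps by an independent Poisson clock of rate $\kappa/4$. For a small constant $t_2$, the process started in $[-10w,10w]$ stays in $[-20w,20w]$ until the first ring or time $t_2$, with probability at least $1/2$ given the clock. Hence

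$$
P_{t_1+t_2}(y,\cdot)\ge c\int_0^{t_2}\mathcal UP_t\,dt\qquad\text{if }V(y)\le5\cosh5,
$$

where $\mathcal U$ is uniform on $[-1/2,1/2]$.

We use Harris' theorem in the form of [8]. If $PV\le\gamma V+K_0$ with $\gamma<1$, and $P$ has a common minorant on $\{V\le v_0\}$ for some $v_0>2K_0/(1-\gamma)$, then $\|P^n(y,\cdot)-\pi\|_{TV}\le C(1+V(y))e^{-cn}$. The constants depend only on these data. Integrating against $\pi$ gives $\alpha(t)\le Ce^{-ct}$, and (b) follows after increasing $H_0$. ∎

**Building blocks.** Write $\langle\psi,u\rangle=\int\psi u$, without complex conjugation, and let $A^*$ be the corresponding transpose. Put $(\varphi\otimes\psi)u=\varphi\langle\psi,u\rangle$.

Suppose $\psi$ is orthogonal to $1$ and $y$. Adding $\varphi\otimes\psi$ to a generator then adds $\varphi(y)\psi(v)$ to the rate density of jumps from $y$ to $v$. It leaves the drift unchanged and adds $\varphi\langle\psi,y^2\rangle$ to $M^2$.

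Fix the following smooth, compactly supported functions.

- $\vartheta$ satisfies $1_{[-1/10,1/10]}\le\vartheta\le1_{[-1/8,1/8]}$.
- $\varphi_0$ is supported in $(-0.01,0.01)$, is orthogonal to quadratic polynomials, and has $\varphi_0(0)=1$.
- $\psi_2,\psi_3$ are supported in $(1.2w,1.8w)$, and $\langle\psi_j,y^i\rangle=1_{\{i=j\}}$ for $0\le i\le3$.
- $m_0$ takes values in $[0,1]$, vanishes on $(-\infty,w/2]$, and equals $y^3$ on $[w,2w]$.

For $|s|\le1/8$, the function

$$
k(s,t)=\tfrac12\{1+3st+\tfrac{15}4s^2(3t^2-1)\},\qquad |t|\le1,
$$

is a probability density in $t$. It is at least $1/4$, and has mean $s$ and variance $1/3$. Therefore

$$
N_\lambda u(y)=\vartheta(y/\lambda)\int_{-1}^1\{u(\lambda t)-u(y)\}k(y/\lambda,t)dt
$$

is a jump generator with zero drift and volatility $\lambda^2\vartheta(y/\lambda)/3$. If $u$ is supported in $[-\lambda/10,\lambda/10]$ and is orthogonal to quadratics, then

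$$
N_\lambda u=N_\lambda^*u=-u.\tag{3.9}
$$

Finally let $\delta=\sqrt\Delta/1000$, and define the compensated Poisson generator

$$
\mathcal Ru(y)=\Delta^{-1}\{u(y-\delta)-u(y)+\delta u'(y)\}.
$$

It has zero drift and volatility $10^{-6}$. Modulo $\delta$, it rotates once per sampling step. Let $\mathsf B$ be the density of the sum of four independent uniform variables on $[-\delta/2,\delta/2]$. Its Fourier transform vanishes to order four at the nonzero multiples of $2\pi/\delta$.

The constants below are chosen in this order: $\Lambda$ large, $\bar M=\Lambda+10$, the constants of Lemma 7, and $\eta$ small.

**Step 1: the continuous-record bound.** Let $A_0=\mu\partial+\frac12\partial^2+\kappa N_{1/2}$, with stationary law $\pi$. Put $h_0=\ell^{-1/(2\beta+1)}$ and

$$
\varphi(y)=\varphi_0(y/h_0)-c'\vartheta(y/w),
$$

where $c'$ is chosen so that $\pi(\varphi)=0$. Lemma 7 with $d=0$ gives $c'=O(h_0)$ and $\pi(\varphi^2)\le Ch_0$.

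Set $A_1=A_0+\eta h_0^\beta\varphi\otimes\psi_2$. For small $\eta$, this changes the jump density by at most half its value. The law $\pi$ remains stationary because $\pi(\varphi)=0$. By Lemma 7, both models belong to all three cases. Their values of $M^2(0)$ differ by at least $\eta h_0^\beta/2$.

By Girsanov's theorem for jump intensities [12, Ch. III], the relative entropy of their stationary laws on $[0,T]$ is at most $T$ times the stationary mean of the $\chi^2$ distance between the jump densities. This is at most $CT\eta^2h_0^{2\beta+1}\le C\eta^2$. By Pinsker's inequality, their total variation distance is at most $1/10$ for small $\eta$.

**Step 2: aliasing in Cases 2 and 3.** Let $\sqrt\Delta\le\lambda\le\Delta^{2/(\beta+2)}$. Define

$$
A_0=\mu\partial+\tfrac12\sigma^2\partial^2+\mathcal R+\Lambda\lambda^{-2}N_\lambda+\kappa N_{1/2},\qquad
\sigma^2(y)=\frac\Delta{\lambda^2}+\frac\Lambda3\{1-\vartheta(y/\lambda)\}+m_0(y).
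$$

The rough terms cancel in its total volatility $M_0$, which is a constant plus $m_0(y)+\kappa\vartheta(2y)/12$.

We shall modify $A_0$ so that it has a right eigenfunction with eigenvalue $\zeta$ and a left eigenfunction with eigenvalue $\zeta'$, where

$$
\zeta=-\Lambda\lambda^{-2}-\kappa,\qquad \zeta'=\zeta+2\pi i/\Delta.
$$

Note that $|\zeta'|\asymp1/\Delta$.

For the right eigenfunction take $\varphi(y)=\varphi_0(y/\lambda)$. By (3.9), the residual $\varphi_1=(A_0-\zeta)\varphi$ is supported in $|y|\le0.011\lambda$. It satisfies $|\varphi_1|\le C\lambda^{-2}$, with $C$ independent of $\Lambda$.

For the left eigenfunction, fix a smooth probability density $\chi_0$ supported in $(0.04,0.06)$. Put

$$
\psi_1(y)=e^{-2\pi iy/\delta}\,\big(\lambda^{-1}\chi_0(\cdot/\lambda)*\mathsf B\big)(y).
$$

This function is orthogonal to quadratics. Direct calculation gives $\mathcal R^*\psi_1=(2\pi i/\Delta)\psi_1+O(\lambda^{-3})$ and $(\sigma^2\psi_1)''=O(\lambda^{-3})$. By (3.9), $(A_0^*-\zeta')\psi_1$ is therefore supported in $[-\lambda,\lambda]$ and bounded by $C\lambda^{-3}$. Again $C$ is independent of $\Lambda$.

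Now set

$$
\psi=\psi_1+\eta\lambda^{\beta+2}(\zeta'\psi_3+\psi_2),\qquad \varrho=(A_0^*-\zeta')\psi.
$$

The function $M_0$ is constant on the support of $\psi_1$, and is a constant plus $y^3$ on $[w,2w]$. Hence

$$
\langle\psi,1\rangle=\langle\psi,y\rangle=0,\qquad \langle\psi,y^2\rangle=\eta\lambda^{\beta+2},\qquad \langle\psi,M_0\rangle=\zeta'\eta\lambda^{\beta+2}.
$$

Since $\mu=0$ on the support of $\psi$, it follows that $\varrho$ is orthogonal to quadratics. Since $\lambda^{\beta+2}\le\Delta^2$,

$$
|\varrho|\le C\lambda^{-3}1_{[-\lambda,\lambda]}+C'\eta1_{[-1/2,1/2]},
$$

where only $C'$ depends on $\Lambda$.

Let $u_1(y)=e^{2\pi iy/\delta}\chi_1(y/\lambda)$, where the smooth cutoff $\chi_1$ equals one on $[0.03,0.07]$ and is supported in $(0.02,0.08)$. The zeros of the transform of $\mathsf B$ give $\langle\psi,u_1\rangle=1$ and $\langle\psi,\bar u_1\rangle=0$. Define

$$
A_1=A_0-\frac{\varphi_1\otimes\varphi}{\langle\varphi,\varphi\rangle}-2\operatorname{Re}(u_1\otimes\varrho),\qquad A_2=A_1+\mathcal B,\qquad \mathcal B=\lambda^{-2}\varphi\otimes\operatorname{Re}\psi.
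$$

All added kernels have zero row integrals and start in $|y|\le\lambda/10$. As functions of the landing point, they obey the same bound as $\varrho$. The existing jump density there is at least $(\Lambda/4)\lambda^{-3}1_{[-\lambda,\lambda]}+(\kappa/2)1_{[-1/2,1/2]}$. For large $\Lambda$ and small $\eta$, the changes are at most half of this. Thus $A_1$ and $A_2$ are $2\lambda$-standard Markov generators satisfying the hypothesis of Lemma 7(b).

Both have drift $\mu$. Their total volatilities are

$$
M_0\qquad\text{and}\qquad M_0+\eta\lambda^\beta\varphi_0(\cdot/\lambda),
$$

which have bounded $\beta$-Hölder norms.

Disjointness of supports gives $\langle\psi,\varphi\rangle=\langle\psi,\varphi_1\rangle=0$, and hence $\langle\varrho,\varphi\rangle=0$. Consequently

$$
A_1\varphi=\zeta\varphi,\qquad A_1^*\psi=\zeta'\psi.
$$

In particular $\mathcal Be^{tA_1}\mathcal B=0$, so the perturbation series ends after one term:

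$$
e^{\Delta A_2}-e^{\Delta A_1}=\int_0^\Delta e^{(\Delta-t)A_1}\mathcal Be^{tA_1}dt
=\frac{e^{\zeta\Delta}}{\lambda^2}\,\varphi\otimes\operatorname{Re}\Big(\psi\int_0^\Delta e^{2\pi it/\Delta}dt\Big)=0.
$$

The two transition kernels at time $\Delta$ coincide. By Lemma 7(b), so do the stationary laws, and both models are positive Harris recurrent. Their values of $M^2(0)$ differ by $\eta\lambda^\beta$.

Taking $\lambda=\Delta^{2/(\beta+2)}$ proves (i) in Case 2. Taking $\lambda=\sqrt\Delta$ gives $\sigma^2\ge1$ and proves (i) in Case 3.

**Step 3: aliasing in Case 1.** We now remove the Brownian part and make every jump a multiple of $\delta$. Put

$$
\begin{aligned}
A_0u(y)={}&\mathcal Ru(y)+\frac{m_0(y)}{2\delta^2}\{u(y+\delta)+u(y-\delta)-2u(y)\}\\
&+\frac{|\mu(y)|}\delta\{u(y+\delta\operatorname{sgn}\mu(y))-u(y)\}
+\kappa\vartheta(y/w)\,\delta\sum_{w/2\le|j\delta|\le1/2}\{u(y+j\delta)-u(y)\}.
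\end{aligned}
$$

The drift is $\mu$. The total volatility $M_0$ has derivatives of each order bounded uniformly in $\Delta$, and equals $10^{-6}+y^3$ on $[w,2w]$. Between jumps the process moves at speed $\delta/\Delta$. Started at zero, it therefore lies in $\delta\mathbb Z$ at every sampling time. For a $\delta$-periodic function $v$,

$$
A_0(vu)=vA_0u+(\delta/\Delta)v'u.\tag{3.10}
$$

For $j=2,3$ let $\tilde\psi_j=\psi_j*\mathsf B$ and

$$
\Psi_ju(y)=\delta\sum_{i\in\mathbb Z}(\tilde\psi_ju)(y+i\delta).
$$

Poisson summation and the symmetry of $\mathsf B$ show that $\Psi_jy^i\equiv1_{\{i=j\}}$ for $0\le i\le3$.

Put $\varphi(y)=\eta\varphi_0(y/w)$, and define

$$
\alpha_2(y)=\frac{\Delta^2}{2\pi}\sin(2\pi y/\delta)\varphi(y),\qquad \alpha_3=A_0\alpha_2-\Delta\varphi.
$$

By (3.10),

$$
\alpha_3(y)=\Delta\{\cos(2\pi y/\delta)-1\}\varphi(y)+\frac{\Delta^2}{2\pi}\sin(2\pi y/\delta)A_0\varphi(y).
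$$

Both functions vanish on $\delta\mathbb Z$. Using (3.10) again, $\alpha_j$ and $A_0\alpha_j$ are $O(\eta)$. They are supported in $|y|\le w/10$, because no long jump lands in that interval.

Let $\mathcal N=\alpha_2\Psi_2+\alpha_3\Psi_3$. Disjointness of supports gives $\mathcal N^2=\mathcal NA_0\mathcal N=0$. Define

$$
A_1=(I-\mathcal N)A_0(I+\mathcal N).
$$

By (3.10) and summation by parts, the terms containing a derivative of the test function cancel in $A_1-A_0$, leaving

$$
A_1=A_0+\sum_{j=2,3}\{(A_0\alpha_j)\Psi_j-\alpha_j\Psi_j^\circ\}.
$$

Here $\Psi_j^\circ$ is the lattice sum formed with $A_0^*\tilde\psi_j$, which is bounded and supported in $(w,2w)$.

Thus $A_1$ changes the rate of each lattice jump from $|y|\le w/10$ into $(w,2w)$ by $O(\eta\delta)$. These jumps have rate $\kappa\delta$ under $A_0$, and $A_11=0$. For small $\eta$, both operators are therefore $\delta$-standard Markov generators.

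For fixed $\Delta$, either process reaches zero from any compact set in bounded time with probability bounded below, by jumps $-\delta$ followed by transport. Together with (3.7), this gives positive Harris recurrence.

We next compute the coefficients of $A_1$. Since $\mathcal Ny=\mathcal N\mu=0$, its drift is $\mu$. Write $G=A_0y^2=M_0+2y\mu$. Then $\mathcal Ny^2=\alpha_2$ and $\mathcal NG=\alpha_3$, so

$$
A_1y^2=(I-\mathcal N)(G+\Delta\varphi+\alpha_3)=G+\Delta\varphi.
$$

Its total volatility is exactly $M_0+\Delta\varphi$. This is uniformly smooth, and differs from $M_0$ by $\eta\Delta$ at zero.

Finally, $e^{\Delta A_1}=(I-\mathcal N)e^{\Delta A_0}(I+\mathcal N)$. Every function $\mathcal Nu$ vanishes on $\delta\mathbb Z$, and the sampled chain stays in $\delta\mathbb Z$. Hence the two transition kernels agree there. Starting both models at zero proves (i) in Case 1.

**Step 4: conclusion.** In each pair constructed above, the observation laws are within total variation distance $1/10$. Any estimator therefore errs by at least half the gap in $M^2(0)$ with probability at least $0.45$ under one of the two models. By Lemma 7(a), intersecting with $\Omega_j$ removes probability at most $0.05$.

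Use Step 1 when $\ell^{-\beta/(2\beta+1)}\ge\underline\rho_j$, and Step 2 or Step 3 otherwise. This proves (ii). Step 1 alone proves the assertion about the continuous record. ∎

## References

[1] W. Arendt, C. Batty, M. Hieber and F. Neubrander, *Vector-valued Laplace Transforms and Cauchy Problems*, 2nd ed., Birkhäuser, 2011.

[2] F. Bandi and T. Nguyen, On the functional estimation of jump-diffusion models, *J. Econometrics* 116 (2003), 293–328.

[3] F. Bandi and P. Phillips, Fully nonparametric estimation of scalar diffusion models, *Econometrica* 71 (2003), 241–283.

[4] J. Chorowski, Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies, arXiv:1507.07139.

[5] S. Ethier and T. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[6] J. Fan and C. Zhang, A reexamination of diffusion estimators with applications to financial model validation, *J. Amer. Statist. Assoc.* 98 (2003), 118–134.

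[7] E. Gobet, M. Hoffmann and M. Reiß, Nonparametric estimation of scalar diffusions based on low frequency data, *Ann. Statist.* 32 (2004), 2223–2253.

[8] M. Hairer and J. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011, 109–117.

[9] L. Hansen and T. Sargent, The dimensionality of the aliasing problem in models with rational spectral densities, *Econometrica* 51 (1983), 377–387.

[10] L. Hansen and J. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, *Econometrica* 63 (1995), 767–804.

[11] J. Jacod and M. Reiß, A remark on the rates of convergence for integrated volatility estimation in the presence of jumps, *Ann. Statist.* 42 (2014), 1131–1144.

[12] J. Jacod and A. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

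[13] M. Johannes, The statistical and economic role of jumps in continuous-time interest rate models, *J. Finance* 59 (2004), 227–260.

[14] R. Keller and Q. Du, Discovery of dynamics using linear multistep methods, *SIAM J. Numer. Anal.* 59 (2021), 429–455.

[15] N. Krylov and M. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, *Math. USSR Izv.* 16 (1981), 151–164.

[16] J. Park and B. Wang, Nonparametric estimation of jump diffusion models, *J. Econometrics* 222 (2021), 688–715.

[17] P. Phillips, The problem of identification in finite parameter continuous time models, *J. Econometrics* 1 (1973), 351–362.

[18] P. Protter, *Stochastic Integration and Differential Equations*, 2nd ed., Springer, 2004.

[19] É. Schmisser, Non parametric estimation of the diffusion coefficients of a diffusion with jumps, arXiv:1311.6435.

[20] Y. Song, On double smoothed volatility estimation of potentially nonstationary jump-diffusion model, arXiv:1802.04700.

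[21] R. Stanton, A nonparametric model of term structure dynamics and the market price of interest rate risk, *J. Finance* 52 (1997), 1973–2002.
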